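# A Short Convergence Proof for Marginal-Cost Pricing in Coupled Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Niu and Li proposed a pricing algorithm that maximizes a sum of concave utilities minus a coupled convex cost over a box. Their main convergence theorem assumes that the absolute sum of each row of the cost Hessian is below the least curvature of the corresponding utility. It concludes that the unrelaxed algorithm is a contraction and converges from any initial price, even asynchronously. We prove this theorem in full with one chain of three inequalities, and extend its convergence conclusion to every relaxation parameter. We also show that their second criterion, based on signed row sums, is false for three or more users. We recover its convergence conclusion when all cross-derivatives of the cost are nonpositive, keeping its interior optimum, corner start and parameter bound.**

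## I. Introduction

When users share a resource, the provider's cost usually depends on all their demands jointly, while each utility is known only to its owner. Prices let such a system be optimized without revealing these functions. In the algorithm of Niu and Li [1], each user reports its demand at the current price, and the provider moves the price a fraction $\gamma$ of the way towards the marginal cost.

The main convergence theorem of [1] is its Proposition 2, which treats $\gamma=1$. (Theorem 1 there only recalls the textbook contraction principle.) The proof writes demand as the projection of an inverse marginal utility, differentiates that inverse along a path, and integrates. It then uses the contraction principle, a separate optimality result for fixed points, and an asynchronous convergence theorem from [3].

None of this is needed. If a user buys more at one price than at another, it could have bought less in the first case and more in the second. Its two marginal utilities therefore lie between the two prices, whether or not a constraint is active.

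We draw three results from this observation. *First*, we prove [1, Prop. 2] under its original curvature condition, including asynchronous convergence, using only first-order conditions and the mean value theorem. *Second*, we show that the same condition gives convergence for every $\gamma\in(0,1]$. *Third*, we examine the companion criterion [1, Prop. 3], for an interior optimum and a start at the lowest or highest allocation. It cannot be proved as printed, because it has a three-user counterexample. We prove its convergence conclusion with its row-sum condition imposed entry by entry. Its pseudo-contraction clause fails even then.

Sec. II sets up the problem, and Sec. III describes the algorithm and two elementary facts about it. Sec. IV states the convergence results. Sec. V gives the quadratic counterexamples. Sec. VI discusses earlier work and Sec. VII concludes. The appendices contain the proofs for Secs. III and IV.

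## II. Pricing with a Coupled Cost

The problem is

$$\max_{x\in X}\ \sum_{i=1}^n U_i(x_i)-C(x),\qquad X=\prod_{i=1}^n[a_i,b_i]. \tag{1}$$

Throughout, each $U_i$ is strictly concave, $C$ is strictly convex, and all are twice continuously differentiable. Hence (1) has a unique solution $x^*$. The functions in [1] are also increasing, which our proofs do not use.

Write $u_i=U_i'$, $c=\nabla C$, $C_{ij}=\partial_i\partial_jC$ and $p^*=c(x^*)$. Vectors are compared coordinatewise. At price $s$, user $i$ demands

$$d_i(s)=\arg\max_{z\in[a_i,b_i]}\ U_i(z)-sz,$$

and we put $d(p)=(d_1(p_1),\dots,d_n(p_n))$.

## III. The Algorithm

### A. Price Updates

For $\gamma\in(0,1]$, Algorithm 1 of [1] is

$$p(t+1)=P(p(t)),\qquad P(p)=(1-\gamma)p+\gamma\,c(d(p)). \tag{2}$$

The allocation at time $t$ is $x(t)=d(p(t))$. For $\gamma=1$ it evolves by the map $T=d\circ c:X\to X$, which is iteration (21) of [1].

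*Lemma 1:* (a) $d(p^*)=x^*$. Consequently $T(x^*)=x^*$ and $P(p^*)=p^*$.

(b) If $\xi=d_i(s)>\eta=d_i(s')$, then

$$s\le u_i(\xi)<u_i(\eta)\le s'. \tag{3}$$

In particular, $d_i$ is nonincreasing.

*Proof:* See Appendix A. ■

### B. Asynchronous Execution

We use the totally asynchronous model of [3, Ch. 6]. At time $t$, each price either stays unchanged or is updated to

$$p_i(t+1)=P_i\big(p_1(\tau_{i1}(t)),\dots,p_n(\tau_{in}(t))\big),\qquad 0\le\tau_{ij}(t)\le t.$$

Every price is updated infinitely often, and $\tau_{ij}(t)\to\infty$. We call any such execution a *run*.

Every run has *epochs* $0=t_0<t_1<\cdots$ with the following property: for $t\ge t_{k+1}$, each $p_i(t)$ is the output of an update whose inputs all date from time $t_k$ or later. To find $t_{k+1}$, wait until all $\tau_{ij}$ stay at or above $t_k$, and then until every price has been updated again. The synchronous iteration (2) is a run with $t_k=k$.

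*Lemma 2:* Let $B_0\supseteq B_1\supseteq\cdots$ be Cartesian products of subsets of $\mathbb R$, with $p(0)\in B_0$ and $P(B_k)\subseteq B_{k+1}$ for all $k$. Then, in every run, $p(t)\in B_k$ for $t\ge t_k$.

*Proof:* See Appendix A. ■

## IV. Convergence Results

### A. The Main Theorem: $\gamma=1$

Let $m_i=\min_{z\in[a_i,b_i]}|U_i''(z)|$. Condition (22) of [1] reads

$$\sum_{j=1}^n|C_{ij}(x)|<m_i\qquad\text{for all }x\in X\text{ and all }i. \tag{4}$$

The range of the minimum is not specified in [1]. A larger range would only make the hypothesis stronger, so that reading is covered too. Under (4), compactness of $X$ gives

$$\alpha:=\max_i\max_{x\in X}\frac1{m_i}\sum_j|C_{ij}(x)|<1.$$

*Theorem 1:* Assume (4) and let $\gamma=1$. Then

$$\|T(x)-T(y)\|_\infty\le\alpha\|x-y\|_\infty\qquad\text{for all }x,y\in X. \tag{5}$$

For every initial price and every run,

$$\|x(t)-x^*\|_\infty\le\alpha^k\|x(0)-x^*\|_\infty\qquad\text{for }t\ge t_k. \tag{6}$$

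In the synchronous case, (6) holds with $k=t$.

*Proof:* See Appendix B. ■

This is all of [1, Prop. 2], together with the asynchronous convergence asserted for it at the end of [1, Sec. IV]. The proof does not require $c_i(x)$ to lie in the range of $u_i$, which the formula $u_i^{-1}(c_i(x))$ in [1] presupposes.

### B. Relaxation under the Same Condition

The estimates behind (5) also apply to prices. Put $\|p\|_m=\max_i|p_i|/m_i$.

*Corollary 1:* Assume (4), let $\gamma\in(0,1]$, and put $\rho=1-\gamma(1-\alpha)$. Then $P$ is a contraction of modulus $\rho$ for $\|\cdot\|_m$. For every initial price and every run,

$$\|x(t)-x^*\|_\infty\le\rho^k\|p(0)-p^*\|_m\qquad\text{for }t\ge t_k.$$

*Proof:* See Appendix B. ■

### C. Relaxation under a Sign Condition

Proposition 3 of [1] does not assume (4). Its setting is as follows.

*Assumption 1:* The optimum $x^*$ is interior to $X$, and $x(0)$ is $a=(a_1,\dots,a_n)$ or $b=(b_1,\dots,b_n)$. On the closed box $R$ with opposite corners $x(0)$ and $x^*$, for every $i$, we have $U_i''(x_i)\ne0$ and

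$$0<\gamma\le\Big(1+\frac{C_{ii}(x)}{|U_i''(x_i)|}\Big)^{-1}. \tag{7}$$

The requirement $U_i''\ne0$ is implicit in [1], where (7) divides by it. The remaining hypothesis there is

$$\sum_{j\ne i}C_{ij}(x)\le0\qquad\text{for all }x\in R\text{ and all }i. \tag{8}$$

Sec. V shows that (8) is insufficient. Its entrywise version is enough.

*Theorem 2:* Suppose Assumption 1 holds and $C_{ij}\le0$ on $R$ for all $j\ne i$. Then there is a constant $K$, depending only on the problem and $p(0)$, such that every run stays in $R$ and satisfies

$$\|x(t)-x^*\|_2\le K(1-\gamma)^{k/2}\qquad\text{for }t\ge t_k.$$

*Proof:* See Appendix B. ■

## V. Quadratic Programming: Counterexamples

*Proposition 1:* For every $n\ge3$, there is an instance with increasing utilities and cost on $X$ that satisfies Assumption 1 and (8), but on which the synchronous allocations do not converge.

*Proof:* For $n=3$, take $X=[-1,1]^3$, $v=(1,1,-1)$, $\gamma=1/4$, and

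$$U_i(z)=8z-\tfrac12z^2,\qquad C(x)=8\sum_i x_i+\tfrac12\|x\|_2^2+(v^{\mathsf T}x)^2.$$

On $X$ we have $u_i\ge7$ and $c_i\ge1$. The objective is $-\|x\|_2^2-(v^{\mathsf T}x)^2$, so $x^*=0$. The Hessian $I+2vv^{\mathsf T}$ of $C$ is positive definite. Its diagonal entries are $3$, and its off-diagonal row sums are $0,0,-4$. Thus (7) and (8) hold everywhere.

Start from $p(0)=(9,9,9)$, so that $x(0)=a$. As long as $(8,8,8)-p(t)$ lies in $X$, it equals $x(t)$, and (2) becomes

$$x(t+1)=\tfrac12(I-vv^{\mathsf T})\,x(t).$$

This matrix negates $v$ and halves $w=(1,1,2)$. Since $a=-\frac13v-\frac23w$, the orbit is

$$x(t)=-\tfrac13(-1)^t\,v-\tfrac23\,2^{-t}\,w.$$

For $t\ge1$, each coordinate has absolute value at most $\frac13+\frac23$, so the formula remains valid for all $t$. Now $v^{\mathsf T}x(t)=(-1)^{t+1}$, and the sequence does not converge.

For $n>3$, add uncoupled users with the same interval, utility and initial price, each with cost $8z+\frac12z^2$. ■

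### A. Discussion

For $n\le2$, condition (8) is already entrywise, and Theorem 2 applies. The convergence assertion of [1, Prop. 3] is therefore true in general exactly when $n\le2$. The proof in [1] needs the sign of $\sum_{j\ne i}C_{ij}(x_j-x_j^*)$ in its equation (51), and (8) does not determine this sign.

The same proposition asserts that the map with components $u_i^{-1}((1-\gamma)u_i(x_i)+\gamma c_i(x))$ is a pseudo-contraction of $R$, and its proof claims this for the maximum norm. That clause fails even under the hypotheses of Theorem 2. Take $X=[-1,1]^2$, $x(0)=a$, $\gamma=1/11$, and

$$U_i(z)=14z-\tfrac12z^2,\qquad C(x)=14(x_1+x_2)+\tfrac12x^{\mathsf T}Ax,\qquad A=\begin{pmatrix}1&-3\\-3&10\end{pmatrix}.$$

Here $x^*=0$, and the map is $x\mapsto x-\gamma(I+A)x$. It sends $a$ to $(-12/11,-3/11)$, which lies outside $R$ and is farther from $x^*$ in the maximum norm.

## VI. Related Work

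The algorithm and the conditions (4), (7) and (8) are due to Niu and Li [1], who later published a journal version [2]. Our comparisons and counterexamples concern the conference text. We have not checked whether [2] amends its Proposition 3.

The principle behind Theorem 1 is standard: the maximizer of a strongly concave function is Lipschitz in a linear perturbation. Contraction proofs for best responses are likewise well known. For example, Scutari, Facchinei, Pang and Palomar [4] treat general convex games through variational inequalities and weighted block norms, and then invoke the asynchronous theorem of [3]. We claim no novelty for this principle. The simplification here is that scalar demands reduce it to the ordering (3), and that the fixed point is known in advance. Lemma 2 is the nested-box argument of Bertsekas and Tsitsiklis [3], reproved for completeness. Rates for asynchronous maximum-norm pseudo-contractions are studied in [5].

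The comparison with a decreasing sequence in Theorem 2 comes from the theory of M-functions [6] and its asynchronous versions [7], [8]. We combine it with an inner-product estimate that turns convexity of $C$ into an explicit geometric rate.

Iteration (2) is also closely related to mirror descent and generalized conditional gradient methods [9]. Linear rates for such methods appear in [10], [11]. Those analyses are synchronous and choose the stepsize from a global smoothness constant, whereas (7) involves only diagonal second derivatives on $R$.

## VII. Concluding Remarks

Under the curvature condition (4), the main theorem of [1] follows from comparing two demands of one user, and the same estimates handle every relaxation parameter. The second criterion of [1] is false as printed. Its convergence conclusion holds under Assumption 1 when the cross-derivatives of the cost are individually nonpositive. We leave open whether the exponent $k/2$ in Theorem 2 can be improved to $k$.

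## Appendix A: Proofs of Sec. III

**Proof of Lemma 1:** By concavity, a point $z\in[a_i,b_i]$ equals $d_i(s)$ exactly when

$$u_i(z)\ge s\ \text{ if }z>a_i,\qquad\text{and}\qquad u_i(z)\le s\ \text{ if }z<b_i.$$

With $z=x_i^*$ and $s=c_i(x^*)$, these are the first-order conditions of (1) in coordinate $i$, which proves (a). For (b), apply them to $\xi>a_i$ and $\eta<b_i$, and note that $u_i$ is strictly decreasing. ■

**Proof of Lemma 2:** A vector assembled from coordinates of points of a product set belongs to that set. Since $P(B_0)\subseteq B_0$, induction on $t$ keeps $p(t)$ in $B_0$. If $p(t)\in B_k$ for all $t\ge t_k$, then each coordinate held at a time $t\ge t_{k+1}$ was computed from a point of $B_k$. Hence $p(t)\in B_{k+1}$ for $t\ge t_{k+1}$. ■

## Appendix B: Proofs of Sec. IV

**Proof of Theorem 1:** If $\xi=T_i(x)>\eta=T_i(y)$, then

$$m_i(\xi-\eta)\ \le\ u_i(\eta)-u_i(\xi)\ \le\ c_i(y)-c_i(x)\ \le\ \alpha m_i\|x-y\|_\infty. \tag{9}$$

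The middle inequality is (3), and the outer two are the mean value theorem. Exchanging $x$ and $y$ covers the case $\xi<\eta$, so (5) holds.

Since $T(x^*)=x^*$, iterating (5) gives the synchronous bound. For a general run, use $d\circ P=T\circ d$ and apply Lemma 2 to

$$B_k=\{p:\|d(p)-x^*\|_\infty\le\alpha^k\|x(0)-x^*\|_\infty\}.\qquad ■$$

**Proof of Corollary 1:** The first two steps of (9), for arbitrary prices, give $\|d(p)-d(q)\|_\infty\le\|p-q\|_m$. The last step gives $\|c(x)-c(y)\|_m\le\alpha\|x-y\|_\infty$. Thus

$$\|P(p)-P(q)\|_m\le(1-\gamma+\gamma\alpha)\|p-q\|_m.$$

Apply Lemma 2 to the $\|\cdot\|_m$-balls about $p^*$ of radii $\rho^k\|p(0)-p^*\|_m$, and then apply $d$. ■

**Proof of Theorem 2:** The substitution $(x,p)\mapsto(-x,-p)$ preserves the hypotheses and exchanges the two starting corners, so assume $x(0)=a$.

*Step 1: $P$ preserves order above $p^*$.* By (7) and the sign condition, every partial derivative of

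$$\varphi_i(x)=(1-\gamma)u_i(x_i)+\gamma c_i(x)$$

is nonpositive on $R$. Let $p\ge q\ge p^*$. Then $x=d(p)$ and $y=d(q)$ satisfy $a\le x\le y\le x^*$, and

$$p_i-q_i\ge u_i(x_i)-u_i(y_i). \tag{10}$$

This follows from (3) if $x_i<y_i$, and is trivial if $x_i=y_i$. Therefore

$$P_i(p)-P_i(q)\ge\varphi_i(x)-\varphi_i(y)\ge0.$$

*Step 2: a decreasing upper bound.* Since $d(p(0))=a$ lies strictly below $x^*$ in every coordinate, $p(0)\ge p^*$. Let $q^0$ be the coordinatewise maximum of $p(0)$ and $c(a)$, and put $q^{k+1}=P(q^k)$. Then $d(q^0)=a$, so

$$q^1=(1-\gamma)q^0+\gamma c(a)\le q^0.$$

Step 1 and $P(p^*)=p^*$ give $q^0\ge q^1\ge\cdots\ge p^*$. They also show that Lemma 2 applies to the boxes $B_k=[p^*,q^k]$. Hence

$$a\le d(q^k)\le x(t)\le x^*\qquad\text{for }t\ge t_k. \tag{11}$$

*Step 3: the rate.* Put $e^k=x^*-d(q^k)$ and $r^k=q^k-p^*$. Both sequences are nonnegative and nonincreasing, and

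$$r^{k+1}=(1-\gamma)r^k+\gamma\big(c(x^*-e^k)-c(x^*)\big).$$

By convexity of $C$, the last bracket has nonpositive inner product with $e^k$. Thus

$$\langle e^{k+1},r^{k+1}\rangle\le\langle e^k,r^{k+1}\rangle\le(1-\gamma)\langle e^k,r^k\rangle.$$

Let $\mu>0$ be the minimum of $|U_i''(x_i)|$ over all $i$ and $x\in R$. Applying (10) to $q^k\ge p^*$ gives $r^k\ge\mu e^k$. Consequently

$$\mu\|e^k\|_2^2\le(1-\gamma)^k\langle e^0,r^0\rangle.$$

Together with (11), this proves the theorem with $K=(\langle e^0,r^0\rangle/\mu)^{1/2}$. ■
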